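\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Pre-training Beats Training on the Target: The Budget Region of Two-Stage Edge Learning with a Convex Source Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage edge learning spends part of its budget on data from a shifted distribution. This paper determines how much can be gained by doing so when the pre-training loss is convex and the target loss is an arbitrary smooth function. Let $\rho$ be the smoothness constant, $\Delta$ the initial gap, $\delta$ the Wasserstein shift in units of loss, and $\epsilon$ the required target gradient norm. Put $T=\rho\Delta/\epsilon^2$ and $\kappa=\rho\delta/\epsilon^2$. We first show that training on the target alone needs $\Theta(T)$ rounds if and only if $\kappa=\Omega(\log^2T)$. Thus a function within $O(\epsilon^2\log^2(1/\epsilon))$ of a convex one can be as hard as a general non-convex function, and this order is sharp. In contrast, $O(\sqrt T)$ pre-training rounds followed by $O(\kappa)$ fine-tuning rounds always suffice. Pre-training therefore gives up to a quadratic saving even when both kinds of rounds have the same price. Above the threshold, we then characterize the achievable numbers of source and target rounds over all randomized algorithms and schedules. The region has three corners, $(0,T)$, $(\kappa,\sqrt T+\kappa)$, and $(\sqrt T,\kappa)$. The outer corners are tight up to constants and the middle one up to logarithms. Reaching the middle corner in general requires returning to the source data during fine-tuning. Finally, we derive the minimum delay and energy cost, and show that the two-stage order is optimal up to a constant whenever source rounds are no more expensive than target rounds.
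\end{abstract}

\section{Introduction}
Learning at the network edge is limited by delay and energy. In federated edge learning (FEEL), each gradient step involves a broadcast, computation on the devices, and an upload. The number of steps needed for a given accuracy therefore largely decides the cost of the system.

Lyu \emph{et al.} \cite{Lyu} proposed to manage this cost over two stages. A server pre-trains on stored source data for $M$ rounds, and devices then fine-tune on target data for $N$ rounds. They relate the two distributions through their Wasserstein distance, bound an average squared gradient norm, and allocate resources by minimizing that bound. However, their average mixes gradients of the two losses, and their shift term depends on $M$ and $N$ only through $M+N$. The questions behind their design thus remain open. Can pre-training outperform the best algorithm that spends everything on the target? Which pairs $(M,N)$ suffice? Is it right to put all source rounds first?

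For a single smooth loss, the cost of reaching gradient norm $\epsilon$ is well understood. It is $\Theta(\epsilon^{-2})$ gradients without convexity \cite{CarmonI} and $\Theta(\epsilon^{-1})$ with convexity \cite{CarmonII,Kim}. With noisy gradients, the orders are $\epsilon^{-4}$ \cite{Arjevani} and, up to logarithms, $\epsilon^{-2}$ \cite{Foster}. Between these cases, acceleration is known when the negative \emph{curvature} is small \cite{CarmonAcc}. A Wasserstein shift only controls \emph{values}. Functions with nearly convex values have been studied for approximate minimization \cite{Belloni,Risteski,Vardhan}, and \cite{Jin} seeks local minima of a smooth function from perturbed values. The limits of inexact gradients are studied in \cite{Devolder,Shyam,Vasin}. These results do not settle the present problem, in which the learner has exact access to the very function whose stationary point it seeks.

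For two losses, \cite{Chayti,Woodworth} replace expensive gradients by cheap ones under Hessian similarity, and \cite{Buna} optimizes the split between the stages for gradient descent on ridge regression. The idea that an easier related loss can shorten training underlies curriculum learning \cite{Bengio}, where separations are known for specific tasks such as parities \cite{Abbe}. Source-first and interleaved schedules are compared in \cite{Yueksel} for an answer-verification model.

In this paper, we keep the assumptions of \cite{Lyu} and add one: the source loss is convex. The target is then close to a convex function, so one might expect that it could be accelerated directly and that pre-training is unnecessary. The main difficulty is to show that this is false. The contributions are as follows.
\begin{itemize}
\item First, we prove that the $\epsilon^{-2}$ and $\epsilon^{-4}$ lower bounds of \cite{CarmonI,Arjevani} hold for functions within $O(\epsilon^2\log^2(1/\epsilon))$ of a convex function. An algorithm with power-law momentum shows that, for exact gradients, no smaller order of perturbation has this effect.
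\item Next, above this threshold, we determine the region of achievable budgets $(M,N)$. The result is tight up to constants for two-stage learners and up to logarithms for arbitrary schedules. It gives a polynomial advantage of pre-training over \emph{every} target-only first-order algorithm at equal prices. To our knowledge, neither the threshold nor the region was known.
\item Finally, we solve the resulting resource management problem over all algorithms, and identify when interleaving the two stages is better than running them in order.
\end{itemize}

Our lower bound uses the smoothed maximum of \cite{Guzman}, the chains and noise mechanism of \cite{CarmonI,Arjevani}, random hidden directions as in \cite{WS,CarmonI}, and the dyadic factorization of prefix sums familiar from \cite{Dwork}. The new steps are to use this factorization to conceal the long-range slope of a convex function, and to join the concealed pieces along level sets.

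Section II describes the model. Section III states the convergence bounds and their converses. Section IV treats resource management, and Section V concludes.

\section{System Model}
\subsection{Pre-training and Fine-tuning Rounds}
Let $l(w,d)$ be the loss of a model $w\in\R^q$ on a sample $d$. The server samples from $\mathcal P$ and all devices sample from $\hat{\mathcal P}$. The source and target losses are
\begin{equation}
F(w)=\E_{d\sim\mathcal P}[l(w,d)],\qquad G(w)=\E_{d\sim\hat{\mathcal P}}[l(w,d)].
\end{equation}
A \emph{source round} at $w$ draws a fresh mini-batch from $\mathcal P$ and returns $l(w,d)$ and $\nabla l(w,d)$ for each sample. A \emph{target round} does the same with $\hat{\mathcal P}$. It represents one FEEL round, with the mini-batches of the devices pooled.

\subsection{Learners and Schedules}
A \emph{learner} is any randomized rule that chooses the type, point, and batch size of each round from the past, and finally outputs a model. It knows the constants in the assumptions below, but accesses $l$ only through rounds. Its budget $(M,N,B)$ bounds the numbers of source rounds, target rounds, and target samples. It is \emph{two-stage} if all source rounds precede all target rounds. Such a learner may keep the entire pre-training transcript.

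\section{Convergence Analysis}
\subsection{Assumptions and Definitions}
{\bf Assumption 1} (Initial gap): $F(0)-\inf F\le\Delta$ and $G(0)-\inf G\le\Delta$.

{\bf Assumption 2} (Smoothness): $\nabla F$ and $\nabla G$ are $\rho$-Lipschitz.

{\bf Assumption 3} (Variance): Single-sample gradients are unbiased, with variance at most $\alpha^2$ under $\mathcal P$ and $\hat\alpha^2$ under $\hat{\mathcal P}$. The case $\alpha=\hat\alpha=0$ is called \emph{noiseless} and models full-batch training. In this case rounds return exact values and gradients of $F$ or $G$.

{\bf Assumption 4} (Shift): Each $l(w,\cdot)$ is $\tilde\rho$-Lipschitz on the data space, and $\tilde\rho W(\mathcal P,\hat{\mathcal P})\le\delta$, where $W$ is the $1$-Wasserstein distance.

{\bf Assumption 5} (Convex source): $F$ is convex.

Coupling the two distributions in Assumption 4 gives $|F-G|\le\delta$ everywhere. The target may still have many local minima and curvature as low as $-\rho$.

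{\bf Definition 1} (Achievability): A learner \emph{succeeds} if, in every dimension and on every instance satisfying Assumptions 1--5, its output obeys $\|\nabla G(w)\|\le\epsilon$ with probability at least $1/2$. Its budget is then \emph{achievable}. We omit $B$ when it is unrestricted.

Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive and absolute, and
\begin{equation}
T=\frac{\rho\Delta}{\epsilon^2}\ge2,\qquad \kappa=\frac{\rho\delta}{\epsilon^2},\qquad \nu=1+\frac{\hat\alpha^2}{\epsilon^2}.
\end{equation}
Mini-batch gradient descent on $G$ achieves $M=0$, $N=O(T)$, and $B=O(\nu T)$.

\subsection{Convergence of Two-Stage Learning}
First, we bound the fine-tuning stage in terms of the source gradient at its starting point.

\begin{lemma}\label{fine}
From any $\hat w_0$, stochastic gradient descent on $G$ with step $1/\rho$ and batch size $B_0$ satisfies
\begin{equation}
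\frac1N\sum_{n=0}^{N-1}\E\|\nabla G(\hat w_n)\|^2\le4\|\nabla F(\hat w_0)\|^2+\frac{8\rho\delta}{N}+\frac{3\hat\alpha^2}{B_0}.
\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

Next, for a convex $\rho$-smooth $F$ with initial gap at most $\Delta$, the method OGM-G uses $M$ exact gradients to find a point with $\|\nabla F\|^2\le4\rho\Delta/(M+1)^2$ \cite[Thm.~6.1]{Kim}. Substitution gives the following theorem.

\begin{theorem}\label{two}
Let $\alpha=0$. Pre-training by OGM-G and fine-tuning as in Lemma \ref{fine} yield
\begin{equation}
\frac1N\sum_{n=0}^{N-1}\E\|\nabla G(\hat w_n)\|^2\le\frac{16\rho\Delta}{(M+1)^2}+\frac{8\rho\delta}{N}+\frac{3\hat\alpha^2}{B_0}.
\end{equation}
In particular, $(M,N)=(\lceil8\sqrt T\rceil,\lceil11\kappa\rceil)$ is achievable in the noiseless case.
\end{theorem}

\subsection{The Region of Achievable Budgets}
Our main result is a converse for all learners.

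\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds whenever
\begin{equation}\label{regime}
C\log^2T\le\kappa\le T.
\end{equation}
For any $\alpha,\hat\alpha\ge0$, the budget of every successful learner satisfies:
\begin{itemize}
\item[(a)] $N\ge c\kappa$ and $B\ge c\nu\kappa$.
\item[(b)] $M+N\ge c\sqrt T$.
\item[(c)] If $M\le c\min\{\kappa,\sqrt T\}$, then $N\ge cT$ and $B\ge c\nu T$.
\item[(d)] If the learner is two-stage and $M\le c\sqrt T$, then $N\ge cT$ and $B\ge c\nu T$.
\end{itemize}
The hard instances have dimension $T^{O(1)}\log(M+N+2)$.
\end{theorem}
\begin{IEEEproof} See Appendices B and C. \end{IEEEproof}

Parts (c) and (d) differ when $\kappa\ll\sqrt T$. The next theorem shows that this difference is real.

\begin{theorem}\label{replay}
In the noiseless case with $1\le\kappa\le T$, a learner that interleaves source and target rounds achieves
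\begin{equation}
M=O(\kappa\log^5T),\qquad N=O(\sqrt T\log^2T+\kappa\log^6T).
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

Finally, the factor $\log^2T$ in \eqref{regime} cannot be reduced.

\begin{theorem}\label{threshold}
In the noiseless case with $\log T\le\kappa\le\log^2T$, a learner with $M=0$ achieves
\begin{equation}
N=O\big(T(\kappa/\log^2T)^{1/3}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

The class of instances grows with $\kappa$. Hence Theorems \ref{main} and \ref{threshold} show that, as $T\to\infty$, noiseless training from scratch needs $\Omega(T)$ rounds if and only if $\kappa=\Omega(\log^2T)$. Table \ref{region} summarizes the region above this threshold.

\begin{table}[h]
\centering
\caption{Fewest target rounds in the noiseless case under \eqref{regime}}\label{region}
\begin{tabular}{lcc}
\toprule
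Source budget & Arbitrary schedule & Two-stage schedule\\
\midrule
$M\le c\min\{\kappa,\sqrt T\}$ & $\Theta(T)$ & $\Theta(T)$\\
$C\kappa\log^5T\le M\le c\sqrt T$ & $\Omega(\sqrt T)$ and $O(\sqrt T\log^2T)$ & $\Theta(T)$\\
$M\ge C\sqrt T$ & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
These results have the following interpretation.
\begin{itemize}
\item {\bf A source gradient can be worth more than a target gradient.} Pre-training reduces the total number of rounds by a factor of order $\min\{\sqrt{\rho\Delta}/\epsilon,\ \Delta/\delta\}$. By convexity, a source gradient is correlated with every direction that leads far downhill. A small shift can remove this information from the target gradient without making that gradient small.
\item {\bf The two logarithms come from a dyadic decomposition.} Split the descent into $n$ steps, and give each dyadic interval of steps a direction with squared slope $\beta$. The current step lies in about $\log n$ unfinished intervals, and concealing their directions costs a shift of order $\beta\log n$. The past is covered by about $\log n$ finished intervals, which keep the squared gradient above order $\beta/\log n$. Taking $\beta=\log n$ gives \eqref{regime}.
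\end{itemize}
\end{remark}

\section{Joint Resource Management for Pre-training and Fine-tuning}
\subsection{Problem Formulation}
Consider full-batch training over static channels, with peak limits on clock frequencies and transmit powers. Fix a weighted sum of delay and energy. In the model of \cite{Lyu}, both quantities add over rounds, so frequencies and powers can be optimized within each round. Let $a$ and $b$ be the resulting costs of one source round and one target round. The remaining problem is
\begin{equation}
\text{(P1)}:\quad \mathcal C^*=\min\{aM+bN:\ (M,N)\text{ is achievable}\}.
\end{equation}
Here the learning algorithm and the schedule are part of the design.

\subsection{Solution to Problem (P1)}
\begin{theorem}\label{cost}
In the noiseless case under \eqref{regime}, let
\begin{equation}
\bar{\mathcal C}=\min\big\{bT,\ \ a\sqrt T+b\kappa,\ \ a\kappa+b(\sqrt T+\kappa)\big\}.
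\end{equation}
Then $c\bar{\mathcal C}\le\mathcal C^*\le C\bar{\mathcal C}\log^6T$. The best two-stage learner costs $\Theta(\min\{bT,a\sqrt T+b\kappa\})$. If $a\le b$, then the design of Theorem \ref{two} is optimal up to a constant, and
\begin{equation}
\mathcal C^*=\Theta\Big(a\frac{\sqrt{\rho\Delta}}{\epsilon}+b\frac{\rho\delta}{\epsilon^2}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from gradient descent and Theorems \ref{two} and \ref{replay}. For the lower bound, Theorem \ref{main} always gives $N\ge c\kappa$. If $M\le c\min\{\kappa,\sqrt T\}$, the cost is at least $cbT$. If $M\ge c\sqrt T/2$, it is $\Omega(a\sqrt T+b\kappa)$. Otherwise $M>c\kappa$, and part (b) gives $N\ge c\sqrt T/2$. The two-stage claim follows from parts (a) and (d). If $a\le b$, the second entry of $\bar{\mathcal C}$ is at most twice each of the others.
\end{IEEEproof}

\begin{remark}
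{\bf Interleaving helps when the source data are expensive to process.} For $\kappa=T^{1/10}$ and $a=b\sqrt T$, every two-stage learner costs $\Omega(bT)$, while $\mathcal C^*$ is $bT^{3/5}$ up to logarithms.
\end{remark}

\begin{remark}
{\bf The advantage persists when computation is charged per sample.} Assume \eqref{regime}, let $\alpha=\hat\alpha$, and suppose that $F$ attains its infimum, as it does in our hard instances. By \cite[Cor.~1]{Foster}, $O(\sqrt T\log T+\nu\log^3(\nu T))$ source samples give a point with $\E\|\nabla F\|\le\epsilon/100$. Apply Lemma \ref{fine} with $N=\lceil80\kappa\rceil$ and $B_0=\lceil30\nu\rceil$, and output a uniformly random iterate. By Markov's inequality, this succeeds with probability at least $0.9\cdot0.75$. The total number of samples is thus $\sqrt T+\nu\kappa$ up to logarithms, which matches Theorem \ref{main}(a),(b). Training from scratch needs $\Omega(\nu T)$ samples. For polylogarithmic $\kappa$ and fixed noise, these orders are $\epsilon^{-2}$ and $\epsilon^{-4}$.
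\end{remark}

\section{Conclusion}
We have characterized the budgets needed to reach a stationary point of a smooth target with the help of a convex source. Once the shift exceeds order $(\epsilon^2/\rho)\log^2T$, the nearby convex structure is of no use to a target-only learner in the worst case, while pre-training exploits it fully. The results are minimax statements in high dimension, and the algorithms rely on convexity of the source. The logarithmic factors at the middle corner and the exact complexity below the threshold remain open.

\section*{Appendix}
Replacing $l(w,d)$ by $(\rho/\epsilon^2)l(\epsilon w/\rho,d)$, we assume that $\rho=\epsilon=1$, $\Delta=T$, and $\delta=\kappa$. Auxiliary symbols are local to each appendix, except that Appendix C continues Appendix B.

\subsection*{A. Proof of Lemma \ref{fine}}
Let $g_n$ be the mini-batch gradients, $v=\hat\alpha^2/B_0$, $\eta=\|\nabla F(\hat w_0)\|$, and $\Sigma=\sum_{n<N}\E\|\nabla G(\hat w_n)\|^2$. Smoothness gives
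\[
G(\hat w_0)-\E G(\hat w_N)\ge\Sigma/2-Nv/2.
\]
Convexity of $F$ and $|F-G|\le\kappa$ give
\[
G(\hat w_0)-G(\hat w_N)\le2\kappa+\eta\sum_{n<N}\|g_n\|\le2\kappa+N\eta^2+\frac14\sum_{n<N}\|g_n\|^2.
\]
Since $\sum_n\E\|g_n\|^2\le\Sigma+Nv$, we obtain $\Sigma\le8\kappa+4N\eta^2+3Nv$.

\subsection*{B. Construction of a Hard Pair of Losses}
Let $I$ be a finite set of coordinates, some of which are called \emph{links} and are linearly ordered. Let $\emptyset=I_0\subseteq I_1\subseteq\cdots\subseteq I$, and put
\[
O_j=\{\xi\in\R^I:|\xi_i|<1\text{ for all }i\notin I_j\}.
\]
The set $I_j$ will contain the coordinates discovered by the learner. We call $f,g:\R^I\to\R$ a \emph{hard pair} with parameters $(k,\Gamma,j^*)$ if the following hold.
\begin{itemize}
\item[(H1)] $f$ is convex and $|f-g|\le6k$. Both functions are at least $-O(\Gamma)$ and are non-positive at $0$. Their gradients are $O(1)$-Lipschitz and have norm $O(\sqrt\Gamma)$.
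\item[(H2)] $g$ is non-increasing in each coordinate, and $\ip{\nabla g(\xi)}{\xi}\ge-O(\Gamma)$.
\item[(H3)] If $j<j^*$, $\xi\in O_j$, and all $\xi_i\ge-2$, then $\|\nabla g(\xi)\|\ge c_1$ for an absolute $c_1\in(0,1]$.
\item[(H4)] If all links in a final segment $E$ of their order lie in $[-1,1]$, then $\|\nabla_Eg(\xi)\|=O(1)$.
\end{itemize}

\noindent\emph{\underline{Lemma} B.1:} Let $\ell\ge1$ and $k\ge\max\{2,\ell^2\}$ be integers, and let $n=k2^\ell$. There is a hard pair with parameters $(k,nk,(n-1)k)$ and $nk$ links, of which $I_j$ contains exactly the first $\min\{j,nk\}$. For $j<j^*$ and $\xi\in O_j$,
\begin{equation}\label{support}
\operatorname{supp}\nabla f(\xi)\subseteq I_{j+n},\qquad \operatorname{supp}\nabla g(\xi)\subseteq I_j\cup\{\text{link }j+1\}.
\end{equation}
Moreover, both gradients have norm $O(\sqrt k)$ everywhere, and $f,g\le0$ on $O_0$.

\begin{IEEEproof}
\emph{Step 1: A chain.} Let $\theta(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$, and $0<\theta'\le2$ on $(0,1)$. Put $D(u)=\int_0^u\theta(|r|-1)\,dr$. Then $D$ vanishes on $[-1,1]$, $D'(u)=1$ for $|u|\ge2$, and both $|D(u)-u|$ and $|uD'(u)-D(u)|$ are at most $2$. For $z\in\R^k$, with $z_0=2$, define
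\begin{equation}\label{chain}
\Lambda_0(z)=\sum_{i=1}^k\theta(z_{i-1}-1)\,\theta\Big(\frac{z_i+3}{6}\Big),\qquad\Lambda(z)=\Lambda_0(z)+D(z_k).
\end{equation}
Both functions have partial derivatives in $[0,O(1)]$ and tridiagonal Hessians with bounded entries. Also $0\le\Lambda_0\le k$, and $\partial_i\Lambda_0=0$ when $|z_i|\ge3$. We record three properties.
\begin{itemize}
\item[(L1)] $|\Lambda(z)-z_k|\le2k$ and $\ip{\nabla\Lambda(z)}{z}=\Lambda(z)+O(k)$.
\item[(L2)] If $i\ge2$ and $|z_{i-1}|,|z_i|\le1$, then $\partial_i\Lambda=\partial_i\Lambda_0=0$.
\item[(L3)] If all $z_i\ge-2$, then $\|\nabla\Lambda(z)\|\ge c$. If also $z_k<2$, then $\|\nabla\Lambda_0(z)\|\ge c$.
\end{itemize}
For (L3), the first $i$ with $z_i<2$ has $\partial_i\Lambda_0\ge\theta'((z_i+3)/6)/6\ge c$. If there is no such $i$, then $D'(z_k)=1$.

\emph{Step 2: The source.} Let $V$ consist of the dyadic intervals $\{(i-1)2^m+1,\dots,i2^m\}\subseteq\{1,\dots,n\}$ of levels $0\le m\le\ell$. Set $\beta_v=k$ at levels $0$ and $\ell$, and $\beta_v=\ell$ at the other levels. Then $\sum_{v\ni s}\beta_v\le3k$ for every $s$. For $x\in\R^V$ and $1\le s\le n+1$, define
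\[
h_s(x)=-100ks-\sum_{v\ni s}\sqrt{\beta_v}\,x_v,\qquad
S(x)=\max_\pi\Big\{\sum_s\pi_sh_s(x)-\frac12\sum_v\beta_v\pi(v)^2\Big\}.
\]
Here $\pi$ ranges over probability vectors on $\{1,\dots,n+1\}$ and $\pi(v)=\sum_{s\in v}\pi_s$. Note that $h_{n+1}$ is constant. The function $S$ is the Moreau envelope of $\max_sh_s$, so it is convex and $1$-smooth. For a maximizer $\pi$,
\begin{equation}\label{S}
\partial_vS=-\sqrt{\beta_v}\,\pi(v),\qquad 0\le\max_sh_s-S\le\tfrac32k,\qquad\pi_s>0\ \Rightarrow\ h_s\ge\max_{s'}h_{s'}-3k.
\end{equation}
The implication holds because the derivative of the objective in $\pi_s$ lies in $[h_s-3k,h_s]$ and is maximal on the support of $\pi$. Also $\|\nabla S\|^2\le\sum_v\beta_v\pi(v)\le3k$.

The vector $\xi$ consists of blocks $z^1,\dots,z^n\in\R^k$ and one scalar $y_v$ for each non-singleton $v\in V$. The links are the entries of $z^1,\dots,z^n$, in this order. Let $I_j$ contain the first $j$ links and all $y_v$ with $k\max v\le j$. Define the linear contraction $X$ by $X_{\{s\}}=z^s_k/\sqrt k$ and $X_v=y_v$, and put $f=S\circ X$.

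\emph{Step 3: The target.} For $t\in\mathbb Z$, let $g_t=S\circ X^t$, where
\[
X^t_{\{s\}}=\frac{\Lambda(z^s)}{\sqrt k},\qquad
X^t_v=\begin{cases}y_v,&\max v\le t-2,\\ \sqrt{\beta_v}\,D(y_v/\sqrt{\beta_v}),&\max v>t-2\end{cases}\quad(|v|>1).
\]
Write $\pi^t$ for a maximizer at $X^t(\xi)$. Since $|X^t_v-X_v|\le2\sqrt{\beta_v}$ for all $v$,
\begin{equation}\label{close}
|h_s(X^t)-h_s(X)|\le6k,\qquad|g_t-f|\le6k.
\end{equation}
Each $X^t_v$ depends on its own block of variables, with gradient $O(1)$ and Hessian $O(\beta_v^{-1/2})$. As $|\partial_vS|\le\sqrt{\beta_v}$, the gradient $\nabla g_t$ is $O(1)$-Lipschitz and has norm $O(\sqrt k)$. Its entries are non-positive, and $\nabla_{z^s}g_t=-\pi^t_s\nabla\Lambda(z^s)$. Moreover, $\ip{\nabla X^t_v}{\xi}=X^t_v+O(\sqrt{\beta_v})$. Convexity of $S$ therefore gives
\[
\ip{\nabla g_t}{\xi}\ge S(X^t)-S(0)-O(k)\ge-O(nk).
\]
In the situation of (H4), property (L2) leaves at most one non-zero partial derivative in $E$ for each block $z^s$, and it is $O(\pi^t_s)$. Thus every $g_t$ satisfies (H2) and (H4).

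We now join these functions along level sets. The functions $\chi_t(r)=\theta(r-t+1)-\theta(r-t)$ form a partition of unity, and $\chi_t(r)>0$ only if $|r-t|<1$. Define $r=r(\xi)$ and $g$ by
\begin{equation}\label{glue}
100kr+\sum_t\chi_t(r)g_t(\xi)=0,\qquad g(\xi)=-100k\,r(\xi).
\end{equation}
The $r$-derivative of the left side of the first equation is $100k+\theta'(r-t)(g_{t+1}-g_t)$ with $t=\lfloor r\rfloor$. By \eqref{close}, it lies in $[76k,124k]$. Hence $r$ exists, is unique, and is $C^1$. Furthermore, $|g-f|\le6k$ and
\begin{equation}\label{grad}
\nabla g=\omega\sum_t\chi_t(r)\nabla g_t,\qquad\omega=\Big(1+\sum_t\chi_t'(r)\frac{g_t-f}{100k}\Big)^{-1}\in[\tfrac12,2].
\end{equation}
It follows that $\|\nabla g\|=O(\sqrt k)$. So $r$, $\chi_t(r)$, and $\omega$ are $O(k^{-1/2})$-Lipschitz, and \eqref{grad} shows that $\nabla g$ is $O(1)$-Lipschitz. On $O_0$ we have $f\le-97k$ and $g\le-91k$. Together with \eqref{grad}, this proves (H1), (H2), (H4), and the last sentence of the lemma.

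\emph{Step 4: Supports.} Let $\xi\in O_j$ with $j<j^*$, and put $s=\lfloor j/k\rfloor+1\le n-1$. For $s'\ge s$, every coordinate appearing in $h_{s'}(X)$ lies in $(-1,1)$. Hence $h_{s'}(X)$ is within $3k$ of $-100ks'$, and $h_{s'}(X^t)$ is within $9k$ of it. By \eqref{S}, no $s'>s$ has positive mass at $X$ or at any $X^t$. Thus $\nabla f$ involves only $z^1,\dots,z^s$ and intervals with $\max v\le s+2^\ell-1$. These coordinates lie in $I_{j+n}$.

Next, $g\ge f-6k\ge-100ks-11k$, so $r<s+1$. Only indices $t\le s+1$ contribute to $\nabla g$. For these $t$, each $y_v\notin I_j$ has $\max v\ge s>t-2$. It therefore enters through $D$ and has zero partial derivative. Blocks after $z^s$ have zero mass, and (L2) applies within $z^s$. This proves \eqref{support}.

\emph{Step 5: The gradient is large.} Suppose also that all $\xi_i\ge-2$. Let $b=\lceil r\rceil$, which is at most $n$ by Step 4. For every $s'$ we have $h_{s'}(X)\le-100ks'+6k$. If $\pi^t_{s'}>0$, then \eqref{S} and \eqref{close} give
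\[
-100ks'+12k\ge h_{s'}(X^t)\ge g_t-3k\ge-100kr-15k,
\]
so $s'\le b$. Hence $\bar\pi=\sum_t\chi_t(r)\pi^t$ is supported on $\{1,\dots,b\}$.

Partition $\{1,\dots,b-3\}$ into at most $k$ intervals of level $\ell$ and at most one interval of each lower level. Add the remaining points of $\{1,\dots,b\}$ as singletons. The resulting partition $\mathcal V$ has at most four singletons, and its other members satisfy $\sum1/\beta_v\le2$. Every $t$ with $\chi_t(r)>0$ is at least $b-1$, so these other members have $\max v\le t-2$. By \eqref{grad} and (L3),
\[
|\partial g/\partial y_v|=\omega\sqrt{\beta_v}\,\bar\pi(v)\quad(v\in\mathcal V,\ |v|>1),\qquad\|\nabla_{z^{s'}}g\|\ge c\,\omega\bar\pi_{s'}.
\]
The Cauchy--Schwarz inequality gives $1=(\sum_{v\in\mathcal V}\bar\pi(v))^2\le(2+4/c^2)\|\nabla g\|^2/\omega^2$. This proves (H3).
\end{IEEEproof}

\subsection*{C. Proof of Theorem \ref{main}}
For $K>0$, let $\sigma_K(b)=\max_\lambda\{\ip{\lambda}{b}-K\|\lambda\|^2/2\}$, where $\lambda$ ranges over probability vectors. This function is convex and lies in $[\max_ib_i-K/2,\max_ib_i]$. Its gradient is the maximizer $\lambda$, which is $1/K$-Lipschitz in $b$. Also, $\lambda_i>0$ implies $b_i\ge\max_{i'}b_{i'}-K$. Consequently, composing $\sigma_K$ with $O(1)$-smooth functions whose joint Jacobian has norm $O(\sqrt K)$ gives an $O(1)$-smooth function.

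\emph{Step 1: Two hard pairs.} For part (a), take $f=0$ and $g=-\Lambda_0$ on $\R^k$. All coordinates are links, and $I_j$ consists of the first $j$. By Step 1 of Appendix B, this is a hard pair with parameters $(k,k,k)$, and $\nabla g$ is supported on $I_{j+1}$ throughout $O_j$.

For parts (b)--(d), take the pair of Lemma B.1 and an integer $J$ with $nk\le J^2$. Add coordinates $x_1,\dots,x_J$, which are not links. For $\varphi\in\{f,g\}$, put
\[
\varphi^+(x,\xi)=\sigma_J(b_1,\dots,b_{J+1}),\qquad b_i=-\sqrt Jx_i-4Ji\ \ (i\le J),\qquad b_{J+1}=\varphi(\xi)-4J(J+1).
\]
Let $I_j^+=\{x_1,\dots,x_j\}$ for $j\le J$, and $I^+_{J+j}=I_J^+\cup I_j$. This is a hard pair with parameters $(k,J^2,J+(n-1)k)$. Indeed, (H1), (H4), and monotonicity follow from the properties of $\sigma_J$. If $i\le J$ and $\lambda_i>0$, then $-\sqrt Jx_i\ge b_{J+1}-J\ge-O(J^2)$, which gives (H2). Property (H3) follows from
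\[
\|\nabla g^+\|^2=J\sum_{i\le J}\lambda_i^2+\lambda_{J+1}^2\|\nabla g\|^2\ge(1-\lambda_{J+1})^2+c_1^2\lambda_{J+1}^2.
\]
On $O_j^+$ with $j<J$, we have $b_i\le b_{j+1}-2J$ for all $i>j+1$. So both gradients are supported on $I^+_{j+1}$. For $j\ge J$, the supports are given by \eqref{support} with shifted indices. We now drop the superscript and treat both pairs together.

\emph{Step 2: Negative coordinates.} Let $P$ be the Moreau envelope of the distance to $[-1,\infty)^I$. It is convex, $1$-smooth, and $1$-Lipschitz, with $P\ge P(0)=0$. Each $\partial_iP$ is non-positive and vanishes unless $\xi_i<-1$. Also $\|\nabla P\|=1$ if some $\xi_i<-2$. Add $P$ to both $f$ and $g$. All previous properties are preserved. Since partial derivatives of the same sign cannot cancel, (H3) now holds on all of $O_j$.

\emph{Step 3: Embedding.} Let $q=q_0|I|$. Let $U\in\R^{q\times I}$ have independent columns $u_i$, each uniform on $\{\pm q_0^{-1/2}\}^{q_0}$ in its own block of coordinates. The columns are orthonormal. Let $L=C\sqrt\Gamma\ge1$ bound both gradient norms, and let $R=C'\Gamma$ for a large absolute $C'$. Define
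\begin{gather*}
\psi(w)=2L\big(\sqrt{\Gamma+\|w\|^2}-R\big),\qquad H(\xi,w)=\sigma_\Gamma(g(\xi),\psi(w)),\\
F(w)=\sigma_\Gamma(f(U^{\rm T}w),\psi(w)),\qquad G(w)=H(U^{\rm T}w,w).
\end{gather*}
Then $F$ is convex and $|F-G|\le6k$. The functions $F,G,H$ are $O(1)$-smooth, and both initial gaps are $O(\Gamma)$. We claim that
\begin{equation}\label{large}
\|\nabla G(w)\|\ge c_1/8\quad\text{if }\|w\|\ge4R,\text{ or if }U^{\rm T}w\in O_j\text{ for some }j<j^*.
\end{equation}
If $\|w\|\ge4R$, then $\psi(w)\ge L\|w\|+2LR$, while $f,g\le L\|w\|$. So $F=G=\psi-\Gamma/2$ near $w$, and $\|\nabla\psi\|\ge1$. If $\|w\|\le R/2$, then $\psi\le-LR/2$ receives zero weight, and (H3) applies. In the remaining case, $\nabla G=(1-\lambda)U\nabla g+e\,w/\|w\|$, where $\lambda$ is the weight of $\psi$ and $e=\lambda\|\nabla\psi\|\ge\lambda$. By (H3), $\|\nabla G\|\ge c_1-2e$. By (H2),
\[
\|\nabla G\|\ge\ip{\nabla G}{w}/\|w\|\ge e-O(\Gamma/R)\ge e-c_1/8.
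\]
One of these two bounds is at least $c_1/8$, which proves \eqref{large}.

\emph{Step 4: Data and noise.} Denote the links by $z_1,z_2,\dots$, and put
\[
\eta=\frac1{2\sqrt{|I|}},\qquad s_i=\sum_{i'\ge i}(|z_{i'}|-\eta)_+^2.
\]
Let $\Pi$ be the $C^1$ map that replaces each $z_i$ by $\theta(4s_i)z_i$ and fixes the other coordinates. The set $E=\{i:s_i<1/4\}$ is a final segment with $\|z_E\|\le1$. The vector $\Pi(\xi)-\xi$ is supported on $E$ and has norm at most $1$. The Jacobian of $\Pi$ differs from the identity only on $E\times E$. This difference is a diagonal matrix of norm at most $1$ plus a matrix with entries $O(|z_iz_{i'}|)$, so its norm is $O(1)$.

Put $G_0(w)=H(\Pi(U^{\rm T}w),w)$. By (H4), $\|\nabla_EH\|=O(1)$ on the segment from $\xi$ to $\Pi(\xi)$. Together with smoothness of $H$, this gives
\[
|G-G_0|=O(1),\qquad\|\nabla G-\nabla G_0\|=O(1).
\]
Since $\|\Pi(\xi)\|\le\|\xi\|$, we also have $G_0=\psi-\Gamma/2$ near every $w$ with $\|w\|\ge4R$.

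Take the data space $\{\circ,0,1\}$. Let $\mathcal P$ be the point mass at $\circ$, let $\hat{\mathcal P}$ be Bernoulli$(p)$, and set
\[
l(\cdot,\circ)=F,\qquad l(\cdot,d)=G_0+\frac dp(G-G_0)\quad(d=0,1).
\]
The target loss is $G$, and its gradient variance is $O((1-p)/p)$. For $d\ne d'$, use the distance $1+\sup_w|l(w,d)-l(w,d')|$. Then $\tilde\rho=1$ and
\[
W(\mathcal P,\hat{\mathcal P})\le1+\sup|F-G_0|+\sup|G-G_0|=O(k).
\]
Rescaling the values and the argument of $l$ by absolute constants makes the smoothness $1$ and the bound in \eqref{large} larger than $1$. The rescaled instance satisfies Assumptions 1--5 if
\begin{equation}\label{admissible}
\Gamma\le c_2T,\qquad k\le c_2\kappa,\qquad p=1/(1+c_2\hat\alpha^2)
\end{equation}
for a small absolute $c_2$. Note that $p=O(1/\nu)$. We continue in the units before this rescaling.

\emph{Step 5: What a learner can discover.} Maintain a counter $j$, initially $0$, and set $J=0$ for the pair of part (a). While $j<J$, every round adds $1$. Afterwards, a target round adds $1$ if its batch contains the sample $1$, and otherwise adds $0$. A source round then adds $n$, or $0$ for the pair of part (a).

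Suppose that a round changes $j<j^*$ to $j'$, and let $O_j^\eta=\{\xi:|\xi_i|<\eta\text{ for }i\notin I_j\}$. On this open convex set, the functions among $f$, $g$, and $g\circ\Pi$ that are needed to answer the round do not depend on coordinates outside $I_{j'}$. For $f$ and $g$, this follows from the support properties. For $g\circ\Pi$, the links outside $I_j$ are set to zero and do not affect any $s_i$. The support property at $\Pi(\xi)\in O_j$ covers the other coordinates.

Consider a simulated run, stopped if the counter reaches $j^*$. Queries with $\|w\|\ge4R$ are answered from $\psi$. Other queries are answered after replacing all columns $u_i$, $i\notin I_{j'}$, by zero. Conditionally on the simulated past, the columns outside the current $I_j$ retain their original distribution. For the next query or the output $w$, if $\|w\|<4R$, Hoeffding's inequality gives
\[
\Pr\{|\ip{u_i}{w}|\ge\eta\}\le2\exp\big(-q_0\eta^2/(32R^2)\big),\qquad i\notin I_j.
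\]
Choose $q_0\ge32R^2\eta^{-2}\log(20|I|(M+N+1))$. With probability at least $9/10$, all such points have $U^{\rm T}w\in O_j^\eta$. On this event, induction shows that the simulated and real runs agree. If the counter also stays below $j^*$, the output fails by \eqref{large}.

\emph{Step 6: Counting.} Let $Z$ be the number of target rounds whose batch contains the sample $1$. Then $Z\le N$ and $\E Z\le pB$. For any $m>0$, we thus have $\Pr\{Z>m\}\le1/4$ whenever $N\le m$ or $B\le m/(4p)$. If $Z\le m$ keeps the counter below $j^*$, the success probability averaged over $U$ is at most $1/4+1/10$. Some fixed $U$ then defeats the learner.

For (a), take $k=\lfloor c_2\kappa\rfloor$ and $m=k/2$. The counter equals $Z$.

For (b)--(d), take
\[
J=\lfloor\sqrt{c_2T}\rfloor,\qquad k=\lfloor\min\{c_2\kappa,J/2\}\rfloor,\qquad\ell=\lfloor\log_2(J^2/k^2)\rfloor.
\]
If $C$ in \eqref{regime} is large, then $T$ is large and $4\le\ell^2\le k$. Also $J^2/2<nk\le J^2$, so \eqref{admissible} holds and $nk=\Theta(T)$. If $M+N\le J$, the counter is at most $J<j^*$, which proves (b). Now let $m=nk/4$. If $M\le k/4$ and $Z\le m$, the counter is at most $J+nM+Z\le J+nk/2<j^*$, which proves (c). For a two-stage learner with $M\le J$, it is at most $J+Z$, which proves (d).

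\subsection*{D. Proof of Theorem \ref{replay}}
We combine accelerated inexact proximal steps \cite{Monteiro} with recursive regularization \cite{AllenZhu}. Target rounds solve the proximal problems approximately, and one source round corrects each solution.

The function $h=G-F$ is $2$-smooth and bounded by $\kappa$. Comparing its values at $x\pm\sqrt\kappa\,u$ for unit vectors $u$ gives
\begin{equation}\label{bias}
\|\nabla G-\nabla F\|\le\zeta:=2\sqrt\kappa.
\end{equation}
Below, $f$ is $F$ plus a known quadratic with Hessian $\mu\,\mathrm{Id}$, $\mu>0$, and $x^*$ is its minimizer. A source round gives $\nabla f$ exactly, and a target round gives it within $\zeta$.

\emph{Step 1: Halving the distance.} Let $\|x_0-x^*\|\le R$ and $\lambda\ge\mu$. Suppose that a subroutine maps any $y$ to $x$ and $\hat g$ with
\begin{equation}\label{prox}
\|\nabla f(x)+\lambda(x-y)\|\le\tfrac\lambda2\|x-y\|+\sigma,\qquad\|\hat g-\nabla f(x)\|\le e\le\sigma.
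\end{equation}
We claim that $\lceil10\sqrt{\lambda/\mu}\rceil$ calls produce a point within $R/2$ of $x^*$, provided that
\begin{equation}\label{halving}
\mu R\ge50e,\qquad(\mu R)^2\ge550\sigma^2\sqrt{\mu/\lambda}.
\end{equation}
Set $a_i=i/(4\lambda)$, $A_i=a_1+\dots+a_i$, $A_0=0$, and $v_0=x_0$. Call the subroutine at $y_i=(A_{i-1}x_{i-1}+a_iv_{i-1})/A_i$ to obtain $x_i,\hat g_i$. Let $v_i$ be the projection of $v_{i-1}-a_i\hat g_i$ onto the ball of radius $R$ about $x_0$. Write $g_i=\nabla f(x_i)$ and $\phi_i=f(x_i)-f(x^*)$. Convexity, \eqref{prox}, and the projection inequality give, respectively,
\begin{align*}
A_i\phi_i-A_{i-1}\phi_{i-1}&\le A_i\ip{g_i}{x_i-y_i}+a_i\ip{g_i}{v_{i-1}-x^*},\\
\ip{g_i}{x_i-y_i}&\le-\|g_i\|^2/(2\lambda)+\sigma^2/\lambda,\\
a_i\ip{g_i}{v_{i-1}-x^*}&\le\tfrac12\|v_{i-1}-x^*\|^2-\tfrac12\|v_i-x^*\|^2+a_i^2(\|g_i\|^2+e^2)+2a_ieR.
\end{align*}
Since $a_i^2\le A_i/(2\lambda)$, summation yields
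\begin{equation}\label{acc}
\phi_i\le4\lambda R^2/i^2+2eR+2i\sigma^2/\lambda.
\end{equation}
At $i=\lceil10\sqrt{\lambda/\mu}\rceil$, each term is at most $\mu R^2/25$. Hence $\phi_i\le\mu R^2/8$, and strong convexity proves the claim.

\emph{Step 2: From distance to gradient.} Suppose that $\mu\|x_0-x^*\|\le\eta$. Put $f_0=f$, $\mu_j=2^j\mu$, and $f_{j+1}=f_j+\mu_j\|\cdot-x_j\|^2/2$. The minimizer of $f_{j+1}$ is no farther from $x_j$ than that of $f_j$. Inductively, one halving with $\mu_{j+1}R=2\eta$ gives $x_{j+1}$ within $\eta/\mu_{j+1}$ of the minimizer of $f_{j+1}$. Stop at the first $J$ with $\mu_J\ge1$. Summing the displacements gives $\|x_J-x_j\|\le3\eta/\mu_j$, and smoothness gives $\|\nabla f_J(x_J)\|\le2\eta$. Therefore
\begin{equation}\label{rec}
\|\nabla f(x_J)\|\le(3J+2)\eta,\qquad\mu\|x_J-x_0\|\le3\eta.
\end{equation}

\emph{Step 3: The inner solver.} Target rounds alone implement \eqref{prox} with $\lambda=2(1+\mu)$ and $\sigma=e=\zeta$. Indeed, take an inexact gradient step of size $1/\lambda$ from $y$, and query again at the new point. Condition \eqref{halving} holds whenever $\mu R\ge50\zeta$. Suppose that $1/\mu$ and the initial gradient norm are $T^{O(1)}$. Then $O(\log T)$ halvings reach $\mu\|x-x^*\|\le50\zeta$. Step 2 with $\eta=50\zeta$ now gives a point with
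\[
\|\nabla f(x)\|\le\bar\sigma:=C\sqrt\kappa\log T.
\]
The total cost is $O((1+\mu^{-1/2})\log T)$ target rounds.

\emph{Step 4: The outer solver.} Take $\eta=c/\log T$, $\mu=\eta^2/(2T)$, $f=F+\mu\|\cdot\|^2/2$, and $x_0=0$. Assumption 1 gives $\mu\|x^*\|\le\eta$. Run Step 2, for which $J=O(\log T)$. For the halving on $f_j$, put
\[
K=140\bar\sigma^2/\eta^2=O(\kappa\log^4T),\qquad\lambda_j=K^2\mu_j.
\]
Implement \eqref{prox} by applying Step 3 to $f_j+\lambda_j\|\cdot-y\|^2/2$ from $y$, and then making one source round at the result. Thus $\sigma=\bar\sigma$ and $e=0$, and \eqref{halving} holds. By \eqref{acc} and strong convexity, all points $y$ used here are within $T^{O(1)}$ of the minimizer of $f_j$. So the hypothesis of Step 3 is met.

Each halving uses $O(K)$ source rounds and $O((K+\mu_j^{-1/2})\log T)$ target rounds. Summing over $j$ gives the stated budgets. For small $c$, \eqref{rec} gives $\|\nabla F(x_J)\|\le(3J+5)\eta\le1/4$. Lemma \ref{fine} finishes with $\lceil11\kappa\rceil$ further target rounds.

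\subsection*{E. Proof of Theorem \ref{threshold}}
The proof uses the $L^2$ boundedness of a Hilbert-type transform. The same fact underlies the logarithmic norm of triangular truncation \cite{Kwapien}.

We may assume that $T$ is large, and we round $\kappa$ up to an integer. Put $H=\sqrt T$ and $\lambda=\log(H/\kappa)$, so that $\frac14\log T\le\lambda\le\kappa$.

\emph{Step 1: The algorithm.} The learner builds a polygonal path $\gamma$ of speed at most $1$, with $\gamma(\tau)=0$ for $\tau\le0$. It stops as soon as it sees a gradient of norm at most $1$. At the current endpoint $y=\gamma(\tau)$, it forms the momentum
\[
v=\frac1\lambda\int_\kappa^H\frac{\gamma(\tau)-\gamma(\tau-h)}{h^2}\,dh,\qquad\|v\|\le1,
\]
and makes the first applicable move below.
\begin{enumerate}
\item If $\|\nabla G(y)\|\ge\sqrt\kappa$, go to $y-\nabla G(y)$ in time $\|\nabla G(y)\|$.
\item Test all $t=\kappa^22^{-i}\ge1/2$, $i=0,1,\dots$. If one has $G(y+tv)\le G(y)-t/4-\kappa$, go to $y+tv$ in time $t$.
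\item Take $\kappa$ steps $y\leftarrow y-\nabla G(y)/\|\nabla G(y)\|$, each in unit time.
\end{enumerate}
Let $E$ be the set of times spent in moves of type 3, and let $|\cdot|$ denote Lebesgue measure. Each unit step lowers $G$ by at least $1/2$. Hence
\begin{equation}\label{potential}
G(\gamma(\tau))+\tau/4+|E\cap[0,\tau]|/4
\end{equation}
is non-increasing along the vertices of the path, and the final time $\bar\tau$ is at most $4T$. Each completed move lowers $G$ by at least $\kappa/2$. The learner therefore stops after
\begin{equation}\label{count}
N\le|E|+O((T/\kappa)\log\kappa)
\end{equation}
rounds. It remains to bound $|E|$.

\emph{Step 2: What a failed test implies.} Suppose that a move of type 3 starts at $y=\gamma(\tau)$. By \eqref{bias}, $\|\nabla F(y)\|\le3\sqrt\kappa$. The convex function
\[
\phi(t)=F(y+tv)-F(y)+(1/4+4/\kappa)t
\]
satisfies $\phi(t)\ge4t/\kappa-3\kappa$ at all tested $t$. Since $\phi(\kappa^2)>0=\phi(0)$, it has a minimizer $t^*<\kappa^2$ on $[0,\infty)$. If $t^*\ge1$, a tested $t\in[t^*/2,t^*]$ has $-3\kappa\le\phi(t)\le\phi(t^*)/2$. If $t^*<1$, then $\phi(t^*)\ge-3\sqrt\kappa$. In both cases, $\phi(t^*)\ge-6\kappa$.

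Let $y^*=y+t^*v$ and $g=\nabla F(y^*)$. Optimality gives $\ip gv\ge-1/4-4/\kappa$, with equality if $t^*>0$. Thus $F(y)-F(y^*)-\ip g{y-y^*}=-\phi(t^*)\le6\kappa$. For a convex $1$-smooth function, the left side is at least $\|\nabla F(y)-g\|^2/2$. We conclude that
\begin{equation}\label{sub}
\|g\|\le7\sqrt\kappa,\qquad F(z)\ge F(y)+\ip g{z-y}-6\kappa\quad\text{for all }z.
\end{equation}
Replacing $G$ by $F$ in \eqref{potential} changes it by at most $\kappa$ and makes it convex on each segment of the path. At all later times it therefore exceeds its value at $\tau$ by at most $2\kappa$. With \eqref{sub}, this gives
\begin{equation}\label{forward}
-\ip g{\gamma(\tau+h)-\gamma(\tau)}\ge h/4+|E\cap[\tau,\tau+h]|/4-8\kappa,\qquad0\le h\le\bar\tau-\tau.
\end{equation}

\emph{Step 3: Failed tests are rare.} Extend $\gamma$ constantly after $\bar\tau$, and define
\[
Q(\tau)=\int_\kappa^H\frac{\gamma(\tau+h)-2\gamma(\tau)+\gamma(\tau-h)}{h^2}\,dh,\qquad e(\tau)=\int_\kappa^H\frac{|E\cap[\tau,\tau+h]|}{h^2}\,dh.
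\]
Suppose that a move of type 3 starts at $\tau\le\bar\tau-H$. Integrating \eqref{forward} gives
\[
-\ip g{Q(\tau)}\ge\lambda/4+e(\tau)/4-8+\lambda\ip gv\ge e(\tau)/4-12.
\]
The move lasts at most time $\kappa$, during which $Q$ changes by at most $4$ and $e$ by at most $1$. Hence
\begin{equation}\label{pointwise}
e(\tau)\le C\sqrt\kappa\,(\|Q(\tau)\|+1)\qquad\text{on }E':=E\cap[0,\bar\tau-H].
\end{equation}
The map $\gamma'\mapsto Q$ is a convolution. Its Fourier multiplier has modulus at most
\[
\int_0^\infty\frac{2(1-\cos\omega h)}{|\omega|h^2}\,dh=\pi.
\]
Plancherel's theorem gives $\|Q\|_{L^2}\le2\pi\sqrt T$. By \eqref{pointwise} and the Cauchy--Schwarz inequality, $\int_{E'}e\le C\sqrt{\kappa T|E'|}$.

For the opposite bound, cover $[0,4T]$ by at most $5T/h$ disjoint intervals $A$ of length $h$. Then
\[
\int_{E'}|E\cap[\tau,\tau+h]|\,d\tau\ge\frac12\sum_A|E'\cap A|^2\ge\frac{h|E'|^2}{10T},
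\]
so $\int_{E'}e\ge\lambda|E'|^2/(10T)$. The two bounds give $|E'|=O(T(\kappa/\lambda^2)^{1/3})$. Finally, $|E|\le|E'|+\sqrt T$. Since $\kappa\ge\log T$, both $\sqrt T$ and the last term of \eqref{count} are $O(T(\kappa/\log^2T)^{1/3})$. This proves the theorem.

\end{document}
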